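# Definitional Currying for Logical Frameworks and Dependent Type Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Translations between formal systems often pair a term with a proof of an invariant. A function on such pairs and the corresponding function of two arguments have types that are isomorphic but not convertible. Traversié and Rabe observed that this mismatch blocks theory morphisms between computational encodings, and left open how to remove it.

We show that currying, together with the associativity and unit laws of dependent pairs, can be built into a typed conversion relation. Our main theorem concerns Martin-Löf type theory with natural numbers, identity types and a hierarchy of universes, where the laws also hold inside the universes. This theory has unique normal forms, and type checking of annotated terms is decidable. For a logical framework, we show that these laws and the distributivity of $\Pi$ over $\Sigma$ are conservative over every theory whose types have unique, finite and stable decompositions. Finally, a set-theoretic model shows that distributivity is also consistent inside universes. The results on universes use countably many inaccessible cardinals in the metatheory.

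## 1 Introduction

**Motivation and Related Work.** In the $\lambda\Pi$-calculus modulo rewriting [CD07], a logic can be encoded by equations between types. For example, the type of proofs of a universal statement can be equated with a function type. Traversié and Rabe [TR25] develop theory morphisms for this framework and use dependent pairs to express sort-erasure translations. Their translation between the computational encodings of hard-sorted and soft-sorted logic fails, because it needs a conversion of the form
$$\Pi z:(\Sigma x:A.\,B).\,C\;\equiv\;\Pi x:A.\,\Pi y:B.\,C[\langle x,y\rangle/z].$$
They suggest looking for a framework with $\Sigma$-types and a richer conversion relation.

When the shape of every type is fixed, one can replace $\Sigma$-types by telescopes [dB91], whose strict associativity is folklore. The difficulty is that shapes can be computed. If a sort decodes to a $\Sigma$-type, a substitution can turn one argument into two. With universes, even the number of arguments of a function can be defined by recursion. Splitting types into their components then fails to commute with substitution. Moreover, for some theories, strict associativity identifies all elements of a type (Remark 2).

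The isomorphisms of simple types are classified in [BDL92]. System I [DD19] and its polymorphic version [SDM20] turn such isomorphisms into equalities. They have no dependent types, and they include commutativity at the price of nondeterministic reduction. For dependent types, the laws considered here hold up to coherent isomorphism in natural models [AN18], and up to paths in univalent universes [AS24]. Strictification has been studied for propositional equalities [Hof95, Boc20] and for morphisms of generalized algebraic theories [Alm26]. Decidable extensions of conversion include list equations [AMB13] and functor laws [LLM24]. The latter extensions keep $\Pi$ and $\Sigma$ injective, whereas currying and associativity do not. We know of no earlier normalization theorem for a dependent type theory with universes and definitional currying.

**Contribution.** We consider five *currying laws* and two *distributivity laws* (Definition 1). Conversion is typed and terms are annotated throughout.

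Firstly, and mainly, we prove normalization, canonicity and decidability of type checking for Martin-Löf type theory with the five currying laws (Theorem 3). The laws apply to all types and to their codes in universes, in the presence of large elimination. Functions that return pairs are never split.

Secondly, we prove that a logical framework can adopt all seven laws conservatively over every *regular* theory (Theorem 2). Regularity collects the usual consequences of normalization, and it permits equations that produce $\Sigma$-types. For theories that do not mention $\Sigma$-types or the unit type, the telescope construction needs no such hypothesis (Theorem 1). It yields the translation that was missing in [TR25].

Thirdly, we construct a set-theoretic model in which all seven laws hold inside universes, together with equality reflection (Theorem 4).

**Overview.** Section 2 defines the framework. Section 3 treats telescopes and sort erasure, and Section 4 proves conservativity. Section 5 proves normalization with universes. Section 6 gives the model for distributivity.

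## 2 The $\lambda\Pi\Sigma$-Calculus Modulo Currying

Types and terms are given by
$$A,B,C::=\mathsf a(\vec t\,)\mid 1\mid\Sigma x:A.\,B\mid\Pi x:A.\,B,$$
$$t,u::=x\mid\mathsf c\mid\star\mid\langle t,u\rangle\mid\mathsf{fst}\,t\mid\mathsf{snd}\,t\mid\lambda x.\,t\mid t\,u,$$
up to renaming of bound variables. Each of the last five term formers carries the *annotation* $(A,x.B)$ of the type that it introduces or eliminates. Its typing rule checks this annotation, which we usually leave unwritten. We abbreviate $B[t/x]$ to $B[t]$.

Typing and the typed conversion $\equiv$ have the usual rules [Hof97]. Conversion is a congruence, also in annotations, and includes the $\beta$- and $\eta$-rules for $\Pi$, $\Sigma$ and $1$. A *theory* $\mathbb T$ declares type constants with their parameters, term constants, and well-typed equations between terms or between types. We read rewrite rules as such equations.

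The *plain* calculus is the fragment without $\Sigma$ and $1$. It is the $\lambda\Pi$-calculus modulo rewriting, presented with typed $\beta\eta$-conversion.

We use the standard semantics of annotated syntax [Str91, Hof97]. A *model* is a category with families that has $1$, $\Sigma$ and $\Pi$, interprets the constants, and satisfies the equations. The interpretation of syntax in a model preserves typing, substitution and conversion. The syntax modulo conversion is the initial model.

**Definition 1 (Laws).** Each row below gives two types and a canonical isomorphism $e$ between them.

| Law | Left type | Right type | Isomorphism |
|---|---|---|---|
| C1 | $\Sigma x:1.\,B$ | $B[\star]$ | $\langle\star,b\rangle\mapsto b$ |
| C2 | $\Sigma x:A.\,1$ | $A$ | $\langle a,\star\rangle\mapsto a$ |
| C3 | $\Sigma z:(\Sigma x:A.\,B).\,C$ | $\Sigma x:A.\,\Sigma y:B.\,C[\langle x,y\rangle]$ | $\langle\langle a,b\rangle,c\rangle\mapsto\langle a,\langle b,c\rangle\rangle$ |
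| C4 | $\Pi x:1.\,B$ | $B[\star]$ | $f\mapsto f\,\star$ |
| C5 | $\Pi z:(\Sigma x:A.\,B).\,C$ | $\Pi x:A.\,\Pi y:B.\,C[\langle x,y\rangle]$ | $f\mapsto\lambda x.\lambda y.\,f\,\langle x,y\rangle$ |
| D1 | $\Pi x:A.\,1$ | $1$ | $f\mapsto\star$ |
| D2 | $\Pi x:A.\,\Sigma y:B.\,C$ | $\Sigma g:(\Pi x:A.\,B).\,\Pi x:A.\,C[g\,x/y]$ | $f\mapsto\langle\lambda x.\,\mathsf{fst}(f\,x),\lambda x.\,\mathsf{snd}(f\,x)\rangle$ |

To *impose* a law is to make its two types convertible and to add $e(t)\equiv t$, for all well-formed instances. We write $\mathbb T^L$ for $\mathbb T$ with the set $L$ of laws imposed. The set $\mathsf C$ consists of the currying laws C1–C5. The set $\mathsf D$ consists of all seven laws.

For example, C5 gives $f\,\langle a,b\rangle\equiv f\,a\,b$, and C2 gives $\mathsf{fst}_{A,x.1}\,t\equiv t$.

**Remark 1 (Annotations and Typed Conversion).** Annotations matter here. Under C3, the first projection of a triple is one component or two, depending on its annotation. Typed conversion is needed already for the $\eta$-rule of $1$.

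**Remark 2 (Limits).** Exchange of arguments cannot be added to the table. At the type $A\to A\to A$, it would identify $\lambda x.\lambda y.\,x$ with $\lambda x.\lambda y.\,y$.

Nor are the listed laws safe for every theory. Take a type constant $D$ with $D\equiv D\times D$. Without the laws, distinct variables of type $D$ are not convertible: interpret $D$ as $\mathbb N$ and represent pairs of numbers by numbers. With C3, applying $\mathsf{fst}$ to $\langle\langle a,b\rangle,c\rangle\equiv\langle a,\langle b,c\rangle\rangle$ gives $\langle a,b\rangle\equiv a$. Hence $b\equiv\mathsf{snd}\,a\equiv b'$ for all $a,b,b':D$. This is Isbell's argument [Mac71, VII.1].

## 3 Eliminating Dependent Pairs

This section recalls the telescope construction in the form that we need.

### 3.1 Formal Definition

A *telescope* over $\Gamma$ is a possibly empty list $\Delta=(x_1:A_1,\dots,x_k:A_k)$ such that $\Gamma,\Delta$ is a context. Its elements are well-typed tuples. We write $\Delta\Theta$ for concatenation and $\Pi\Delta.\,B$ for the iterated product.

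For a telescope $\Theta=(y_j:B_j)_{j\le m}$ over $\Gamma,\Delta$, put
$$\Delta\Rightarrow\Theta\;=\;\big(g_j:\Pi\Delta.\,B_j[g_1\,\vec x/y_1,\dots,g_{j-1}\,\vec x/y_{j-1}]\big)_{j\le m}.$$
Abstraction and application act componentwise on tuples. By $\beta$ and $\eta$, they give a bijection between elements of $\Theta$ over $\Gamma,\Delta$ and elements of $\Delta\Rightarrow\Theta$ over $\Gamma$.

### 3.2 Elimination Theorem

**Theorem 1 (Elimination).** Let $\mathbb T$ be a plain theory. There is a translation from $\mathbb T^{\mathsf D}$ to the plain calculus over $\mathbb T$ that maps types to telescopes and terms to tuples. It preserves typing and conversion, and it fixes plain judgments. In particular, $\mathbb T^{\mathsf D}$ inhabits no new plain types and equates no new plain terms in plain contexts.

**Lemma 1 (Telescopes).** Interpret $1$, $\Sigma$ and $\Pi$ as the empty telescope, concatenation and $\Rightarrow$. These operations commute with substitution and satisfy all seven laws.

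*Proof.* Commutation with substitution, C1–C4 and D1 are immediate. Let $\Xi=(z_j:C_j)_j$ be a telescope over $\Gamma,\Delta\Theta$.

For C5, the $j$-th entry of both $\Delta\Theta\Rightarrow\Xi$ and $\Delta\Rightarrow(\Theta\Rightarrow\Xi)$ is
$$h_j:\Pi\Delta.\,\Pi\Theta.\,C_j[h_i\,\vec x\,\vec y/z_i]_{i<j}.$$
For D2, separating the first $m$ entries gives
$$\Delta\Rightarrow\Theta\Xi\;=\;(\Delta\Rightarrow\Theta)\,\big(\Delta\Rightarrow\Xi[\vec g\,\vec x/\vec y]\big).$$
In both cases the canonical isomorphism $\eta$-expands each component, so it is the identity. ∎

*Proof of Theorem 1.* Take the plain contexts over $\mathbb T$, with telescopes as types and tuples as terms. Interpret each constant by itself, as a telescope or tuple of length one. Every plain expression is then interpreted by itself, so the equations of $\mathbb T$ hold. By Lemma 1, this is a model of $\mathbb T^{\mathsf D}$. The translation is the interpretation in this model. ∎

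### 3.3 From Hard-Sorted Logic to Soft-Sorted Logic

The two computational encodings of [TR25] share $\mathit{Set}$, $\mathit{Prop}$, $\mathit{Prf}$ and implication. Hard-sorted logic $\mathtt{HFOL}$ has a type $\mathit{El}\,a$ for each sort $a$, with
$$\forall:\Pi a:\mathit{Set}.\,(\mathit{El}\,a\to\mathit{Prop})\to\mathit{Prop},\qquad \mathit{Prf}(\forall\,a\,p)\equiv\Pi z:\mathit{El}\,a.\,\mathit{Prf}(p\,z).$$
Soft-sorted logic $\mathtt{SFOL}$ has a type $\mathit{tm}$ and sorting types $x\,\#\,a$, with
$$\forall:\Pi a:\mathit{Set}.\,(\Pi x:\mathit{tm}.\,x\,\#\,a\to\mathit{Prop})\to\mathit{Prop},$$
$$\mathit{Prf}(\forall\,a\,p)\equiv\Pi x:\mathit{tm}.\,\Pi h:x\,\#\,a.\,\mathit{Prf}(p\,x\,h).$$

Put $\mu(\mathit{El}\,a)=\Sigma x:\mathit{tm}.\,x\,\#\,a$, and map every other constant to its namesake. By C5, the quantifier has the required type in $\mathtt{SFOL}^{\mathsf C}$. Its equation is preserved, since
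$$\mathit{Prf}(\forall\,a\,p)\equiv\Pi x.\,\Pi h.\,\mathit{Prf}(p\,\langle x,h\rangle)\equiv\Pi z:\mu(\mathit{El}\,a).\,\mathit{Prf}(p\,z).$$
Thus $\mu$ is a theory morphism between the computational encodings. Theorem 1 turns its output into plain $\mathtt{SFOL}$.

## 4 Theories That Compute Dependent Pairs

We now allow equations such as $\mathit{El}(\mathsf{pair}\,a\,p)\equiv\Sigma x:\mathit{El}\,a.\,\mathit{Prf}(p\,x)$. The preceding interpretation does not validate them, since it gives their two sides different lengths.

### 4.1 Formal Definition

In this section we work in $\mathbb T^\varnothing$ modulo conversion, unless stated otherwise. A type is *atomic* if it is not convertible to $1$, a $\Sigma$-type or a $\Pi$-type.

**Definition 2 (Regular Theory).** A theory $\mathbb T$ is *regular* if the following hold in $\mathbb T^\varnothing$.

1. *Uniqueness.* The formers $1$, $\Sigma$ and $\Pi$ are injective and pairwise disjoint.
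2. *Finiteness.* Every type is built from atomic types by finitely many uses of these formers.
3. *Stability.* Atomic types remain atomic under weakening. Moreover, if $C$ is atomic over $\Gamma,x:A,y:B,\Theta$, then $C[g\,x/y]$ is atomic over $\Gamma,\,g:\Pi x:A.\,B,\,x:A,\,\Theta[g\,x/y]$.

These are the properties that a normalization theorem usually provides; see [ADE23] for ordinary Martin-Löf type theory. There the atomic types are the base types and the neutral types, and a neutral type stays neutral when a variable is replaced by $g\,x$.

An isomorphism $e:A\to A'$ over $\Gamma$ is a term $e(x):A'$ over $\Gamma,x:A$ that has an inverse up to conversion. Given also an isomorphism $d:B\to B'[e(x)]$ over $\Gamma,x:A$, we define isomorphisms between the corresponding $\Sigma$- and $\Pi$-types by
$$\Sigma(e,d)\langle a,b\rangle=\langle e(a),d[a](b)\rangle,\qquad \Pi(e,d)(f)\;e(a)=d[a](f\,a).\tag{1}$$

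**Definition 3 (Structural Isomorphism).** The *$L$-structural* isomorphisms are generated from the identities and the canonical isomorphisms of the laws in $L$, by inverse, composition and the two operations (1).

By induction, they are closed under substitution.

A *presentation* of $A$ is a pair $p=(\Delta,\iota)$, where $\iota$ is an isomorphism from $A$ to the telescope $\Delta$. Let $q=(\Theta,\kappa)$ present $B$ over $\Gamma,x:A$. Writing $a=\iota^{-1}(\vec x)$, we define
$$\Sigma(p,q)=\big(\Delta\,\Theta[a],\ \ \langle u,b\rangle\mapsto(\iota(u),\kappa[u](b))\big),$$
$$\Pi(p,q)=\big(\Delta\Rightarrow\Theta[a],\ \ f\mapsto\lambda\vec x.\,\kappa[a](f\,a)\big).$$
These operations commute with substitution. Write $p\circ e$ for $(\Delta,\iota\circ e)$. For $Q\in\{\Sigma,\Pi\}$, unfolding the definitions gives
$$Q(p,q)\circ Q(e,d)=Q\big(p\circ e,\ q[e(x)]\circ d\big).\tag{2}$$

In a regular theory, uniqueness and finiteness let us define a presentation $\mathcal P(A)=(\|A\|,\iota_A)$ by recursion. An atomic type is presented by itself, $1$ is presented by the empty telescope, and
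$$\mathcal P(Qx:A.\,B)=Q(\mathcal P(A),\mathcal P(B)).$$

### 4.2 Conservativity Theorem

**Theorem 2 (Conservativity).** Let $\mathbb T$ be regular and $L\subseteq\mathsf D$. Let $\Gamma$ be a context of $\mathbb T^\varnothing$, and let $A,B$ be types of $\mathbb T^\varnothing$ over $\Gamma$.

1. Every context of $\mathbb T^L$, and every type of $\mathbb T^L$ over $\Gamma$, is convertible to one of $\mathbb T^\varnothing$.
2. The inclusion of $\mathbb T^\varnothing$ in $\mathbb T^L$ is a bijection on conversion classes of terms of type $A$ over $\Gamma$.
3. We have $A\equiv B$ in $\mathbb T^{\mathsf D}$ if and only if $\|A\|$ and $\|B\|$ have the same length and are entrywise convertible in $\mathbb T^\varnothing$.

The function $\mathcal P$ does not commute with all substitutions. The proof uses only that it commutes with those occurring in the laws. Deriving coherence from normal forms follows [Mac71, BD95], and the final quotient adapts Hofmann's method [Hof95].

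**Lemma 2 (Coherence).** If $e:A\to A'$ is $\mathsf D$-structural, then $\mathcal P(A)=\mathcal P(A')\circ e$. Consequently, there is at most one structural isomorphism from $A$ to $A'$.

*Proof.* Call a substitution $\sigma$ *inert* if it preserves atomic types, and so do all its liftings under binders. For such a substitution, induction on $A$ gives $\mathcal P(A[\sigma])=\mathcal P(A)[\sigma]$.

An isomorphism of contexts is inert, because a decomposition of $C[\sigma]$ can be transported back along $\sigma^{-1}$. This covers $[\star/x]$ and $[\langle x,y\rangle/z]$. The weakening and the substitution in D2 are inert by stability.

We proceed by induction on $e$. Identities, inverses and composites are immediate. The case $Q(e,d)$ follows from (2), since substituting $e(x)$ is an isomorphism of contexts.

For a canonical isomorphism, inertness lets us compute both sides from the presentations of the constituent types $A,B,C$. Put $a=\iota_A^{-1}(\vec x)$ and $b=\iota_B[a]^{-1}(\vec y)$. Let $\Delta,\Theta,\Xi$ be the telescopes of $A,B,C$ after substituting $a$ for $x$, $b$ for $y$, and $\langle a,b\rangle$ for $z$.

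- **C5.** The two telescopes are $\Delta\Theta\Rightarrow\Xi$ and $\Delta\Rightarrow(\Theta\Rightarrow\Xi)$, which agree by Lemma 1. Both maps send $f$ to $\lambda\vec x.\lambda\vec y.\,\iota_C(f\,\langle a,b\rangle)$.
- **D2.** The left telescope is $\Delta\Rightarrow\Theta\Xi$. On the right, $g$ is represented by $\vec g:\Delta\Rightarrow\Theta$, and $g\,a$ becomes $b[\vec g\,\vec x/\vec y]$. The right telescope is therefore $(\Delta\Rightarrow\Theta)(\Delta\Rightarrow\Xi[\vec g\,\vec x/\vec y])$, and Lemma 1 applies. Both maps send $f$ to
$$\big(\lambda\vec x.\,\iota_B(\mathsf{fst}(f\,a)),\ \lambda\vec x.\,\iota_C(\mathsf{snd}(f\,a))\big).$$
- **C3.** Both telescopes are $\Delta\Theta\Xi$, and both maps concatenate the three tuples.
- **C1, C2, C4, D1.** The type $1$ contributes an empty telescope and an empty tuple, so the two sides agree.

Finally, the equation determines $e$ as $\iota_{A'}^{-1}\circ\iota_A$. ∎

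Write $\Sigma\Delta$ for the right-nested $\Sigma$-type of $\Delta$, ending in $1$. Let $\mathsf{pack}$ be the evident isomorphism from $\Delta$ to $\Sigma\Delta$.

**Lemma 3 (Packing).** The isomorphism $\mathsf{pack}\circ\iota_A:A\to\Sigma\|A\|$ is $\mathsf D$-structural.

*Proof.* We use induction on $A$. The atomic case is C2, and the case $1$ is the identity. For a $\Sigma$- or $\Pi$-type, (2) and the induction hypotheses reduce the claim to constituents $\Sigma\Delta$ and $\Sigma\Theta$ presented by unpacking.

For $\Sigma$, the map $\langle\mathsf{pack}\,\vec x,\mathsf{pack}\,\vec y\rangle\mapsto\mathsf{pack}(\vec x,\vec y)$ is structural by induction on $\Delta$, using C1 and C3.

For $\Pi$, the laws C4 and C5 first give the map $f\mapsto\lambda\vec x.\,f(\mathsf{pack}\,\vec x)$ into $\Pi\Delta.\,\Sigma\Theta$. Then D1 and D2 distribute the products over $\Theta$, starting with the innermost product. The composite abstracts each component over $\vec x$ and packs the results, as required. ∎

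*Proof of Theorem 2.* We extend $L$-structural isomorphisms to contexts. The identity of the empty context is structural. If $\gamma:\Gamma\to\Gamma'$ and $e:A\to A'[\gamma]$ are structural, then so is
$$(\gamma,e(x)):(\Gamma,x:A)\to(\Gamma',x':A').$$
These isomorphisms form a groupoid. By Lemma 2 and induction on length, there is at most one between any two contexts.

We identify:

- contexts related by a structural $\gamma$;
- types $A$ over $\Gamma$ and $A'$ over $\Gamma'$, if there is also a structural $e:A\to A'[\gamma]$;
- terms $t:A$ and $t':A'$, if moreover $e(t)=t'[\gamma]$;
- substitutions $\sigma$ and $\sigma'$, if $\delta\circ\sigma=\sigma'\circ\gamma$ for structural $\gamma$ and $\delta$.

These are equivalence relations. By transport, a class of types has a representative over every representative of its context. Likewise, a class of terms has a representative at every representative of its context and type. This representative is unique, because structural automorphisms are identities. The same holds for substitutions.

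We define the operations on classes by choosing representatives with matching contexts and types. Substitution is well defined because $e:A\to A'[\delta]$ gives the structural isomorphism $e[\sigma]:A[\sigma]\to A'[\sigma'][\gamma]$. Composition, context extension and variables are respected by definition. The type formers are respected by Definition 3. Pairing and application are respected by (1), and hence so are their inverse operations, projection and abstraction.

We obtain a model $\mathcal Q$ of $\mathbb T$. The laws in $L$ hold in it, so there is a morphism from the syntax of $\mathbb T^L$ to $\mathcal Q$.

Conversely, every $L$-structural isomorphism becomes an identity in $\mathbb T^L$, by induction and $\eta$. So the inclusion of $\mathbb T^\varnothing$ induces a morphism from $\mathcal Q$ to the syntax of $\mathbb T^L$. One composite is the identity by initiality. The other is the identity because it commutes with the surjective quotient map. Thus $\mathcal Q$ is the syntax of $\mathbb T^L$ modulo conversion.

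Items 1 and 2 are now the statements about representatives above. Also, $A\equiv B$ holds in $\mathbb T^{\mathsf D}$ exactly when a structural isomorphism $A\to B$ exists. Item 3 follows from Lemmas 2 and 3. ∎

**Corollary 1.** Let $\mathbb T$ be regular and recursively presented. Suppose that conversion in $\mathbb T^\varnothing$ is decidable and that the decompositions of Definition 2 are computable. Then conversion and type checking in $\mathbb T^{\mathsf D}$ are decidable.

*Proof.* Given well-formed inputs, enumerate derivations until convertible representatives in $\mathbb T^\varnothing$ are found, over a common context and, for terms, at a common type. Compare terms by item 2 and types by item 3. Annotated expressions are then checked by structural recursion, since every premise is a recursive check or a conversion test. ∎

## 5 Currying inside Universes

Theorem 2 identifies types but keeps distinct terms distinct. In particular, it does not identify the codes of convertible types in a universe. We now impose the currying laws on codes too. This adds equations between terms, so it needs a new normalization proof.

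In this section and the next, the metatheory is ZFC with inaccessible cardinals $\kappa_0<\kappa_1<\cdots$.

### 5.1 Formal Definition

The type theory $\mathtt{ML}$ has $1$, $\Sigma$ and $\Pi$ as in Section 2, and the following formers.

- **Natural numbers.** There are $\mathbb N$, $0$, $\mathsf{succ}$, and $\mathsf{rec}(x.C;\,z;\,x\,y.h;\,t):C[t]$, with the two usual computation rules.
- **Identity types.** There are $\mathsf{Id}_A(t,u)$, $\mathsf{refl}_A\,t$, and the based eliminator $\mathsf J(A;\,t;\,y\,q.C;\,d;\,u;\,e):C[u,e]$. Here $e:\mathsf{Id}_A(t,u)$ and $d:C[t,\mathsf{refl}_A\,t]$. It computes to $d$ on reflexivity.
- **Universes.** As in [Coq19], there are types $\mathsf U_i$, types $\mathsf{El}_i\,t$ for $t:\mathsf U_i$, and terms $\ulcorner A\urcorner_i:\mathsf U_i$ for types $A$ of level at most $i$. They satisfy $\mathsf{El}_i\ulcorner A\urcorner_i\equiv A$ and $\ulcorner\mathsf{El}_i\,t\urcorner_i\equiv t$.

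Levels are syntactic. The level of $1$ and $\mathbb N$ is $0$, that of $\mathsf{El}_i\,t$ is $i$, and that of $\mathsf U_i$ is $i+1$. The other formers take the maximum level of their constituent types. The motives $C$ are arbitrary types.

Convertible types of level at most $i$ have convertible codes. Hence the laws of $\mathtt{ML}^{\mathsf C}$ also hold between elements of the universes.

**Example 1.** Using $\mathsf{rec}$ into $\mathsf U_0$, define types $V(n)$ with $V(0)\equiv1$ and $V(\mathsf{succ}\,n)\equiv\mathbb N\times V(n)$. Let $f:\Pi n:\mathbb N.\,V(n)\to\mathbb N$. In $\mathtt{ML}^{\mathsf C}$, the term $f\,0$ has type $\mathbb N$, and $f\,2$ has type $\mathbb N\to\mathbb N\to\mathbb N$.

**Definition 4 (Normal Forms).** Consider the grammar
$$\begin{array}{lrl}
\text{normal types}&N::=&1\mid\Sigma x:P.\,N\\
\text{prime types}&P::=&\Pi x:P.\,N\mid\mathsf U_i\mid\mathbb N\mid\mathsf{El}_i\,p\mid\mathsf{Id}_N(v,v)\\
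\text{normal terms}&v::=&\star\mid\langle w,v\rangle\\
\text{prime terms}&w::=&\lambda x.\,v\mid\ulcorner N\urcorner_i\mid0\mid\mathsf{succ}\,w\mid\mathsf{refl}_N\,v\mid p\quad(p\text{ basic})\\
\text{prime neutrals}&p::=&\mathsf{fst}\,c\\
\text{neutrals}&c::=&x\mid\mathsf{snd}\,c\mid p\,w\mid\mathsf{rec}(x.N;v;x\,y.v;p)\mid\mathsf J(N;v;y\,q.N;v;v;p).
\end{array}$$
All hidden annotations have the form $(P,x.N)$. A prime neutral $\mathsf{fst}_{P,x.N}\,c$ is *basic* if $P$ is headed by $\mathbb N$, $\mathsf{El}_i$ or $\mathsf{Id}$.

A normal type is thus a list of primes, and a normal function takes one prime argument at a time. Membership in the grammar is decidable.

### 5.2 Normalization Theorem

**Theorem 3 (Normalization).** In $\mathtt{ML}^{\mathsf C}$:

1. Every well-formed type is convertible to exactly one normal type. Every well-typed term is convertible to exactly one normal term.
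2. Conversion and type checking of annotated expressions are decidable.
3. Every closed term of type $\mathbb N$ is convertible to exactly one numeral.

We use normalization by evaluation, with term families as in [BS91] and a Kripke logical relation as in [ACD07]. The new point is the interpretation of types. We interpret every type as a well-founded tree of primes, similar to a right-nested record signature [Pol02]. Its branches may have different lengths, which accommodates Example 1. The formers $\Sigma$ and $\Pi$ become recursive operations on such trees, and the laws become equalities.

**Names.** Enumerate the variables as $x_0,x_1,\dots$. A *name* is a function from natural numbers to one class of the grammar; its values need not be well typed. Syntactic formers act pointwise on names, and a variable is a constant name. A binding $x.\Phi(x)$ denotes
$$m\mapsto x_m.\,\Phi(x_m)(m+1).$$
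A number $m$ is *large for* $\Gamma$ if it exceeds the index of every variable of $\Gamma$.

**Codes.** By induction on $i$, we define a set $\mathrm{Tel}_i$ of *tree codes* $T$ and a set $\mathrm{Pr}_i$ of *prime codes* $X$. Each code $K$ has a set $|K|$ of values. At each level this is an inductive-recursive definition, which has a solution of size at most $\kappa_i$ [DS99]. Below, $X\in\mathrm{Pr}_i$, $T\in\mathrm{Tel}_i$, $F:|X|\to\mathrm{Tel}_i$, and $E$ is the set of symbols $\mathsf{ne}\,\nu$ where $\nu$ is a name of basic prime neutrals.

The tree codes are $\mathsf{nil}$ and $\mathsf{cons}(X,F)$. Their values are lists:
$$|\mathsf{nil}|=\{[\,]\},\qquad|\mathsf{cons}(X,F)|=\{a::s\mid a\in|X|,\ s\in|F(a)|\}.$$
The prime codes are:

- $\mathsf{Fun}(X,F)$, with values $\prod_{a\in|X|}|F(a)|$;
- $\mathsf{Univ}_j$ for $j<i$, with values $\mathrm{Tel}_j$;
- $\mathsf{Nat}$, with values generated from $0$ and $E$ by $\mathsf{succ}$;
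- $\mathsf{Neu}_j(\nu)$ for $j\le i$ and $\nu$ a name of prime neutrals, with values $E$;
- $\mathsf{Eq}(T,s,s')$ for $s,s'\in|T|$, with values $E$ and, if $s=s'$, also $\mathsf{refl}$.

The sets of codes increase with $i$. We write $\mathsf{one}(X)$ for $\mathsf{cons}(X,a\mapsto\mathsf{nil})$. Its values are the singleton lists $[a]$.

For $G:|T|\to\mathrm{Tel}_i$, write $G_a(s)=G(a::s)$, and define by recursion on $T$
$$\begin{array}{ll}
\mathsf{Sig}(\mathsf{nil},G)=G([\,]),&\mathsf{Sig}(\mathsf{cons}(X,F),G)=\mathsf{cons}\big(X,\ a\mapsto\mathsf{Sig}(F(a),G_a)\big),\\
\mathsf{Pi}(\mathsf{nil},G)=G([\,]),&\mathsf{Pi}(\mathsf{cons}(X,F),G)=\mathsf{one}\big(\mathsf{Fun}(X,\ a\mapsto\mathsf{Pi}(F(a),G_a))\big).
\end{array}$$
We write $s\cdot r$ for concatenation. Application is defined by $f@[\,]=f$ and $[\varphi]@(a::s)=\varphi(a)@s$.

**Lemma 4 (Laws).** Concatenation is a bijection from $\coprod_{s\in|T|}|G(s)|$ to $|\mathsf{Sig}(T,G)|$. The map $f\mapsto(s\mapsto f@s)$ is a bijection from $|\mathsf{Pi}(T,G)|$ to $\prod_{s\in|T|}|G(s)|$. With this structure and the unit $\mathsf{nil}$, the laws C1–C5 hold.

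*Proof.* Both bijections follow by induction on $T$, separating the first entry of $s$. The type equations C1 and C4 hold by definition, and $\mathsf{Sig}(T,s\mapsto\mathsf{nil})=T$ follows by induction. For $Q\in\{\mathsf{Sig},\mathsf{Pi}\}$, we claim
$$Q(\mathsf{Sig}(T,G),H)=Q\big(T,\ s\mapsto Q(G(s),\ r\mapsto H(s\cdot r))\big).$$
For $T=\mathsf{nil}$, both sides are $Q(G([\,]),H)$. For $T=\mathsf{cons}(X,F)$, both sides apply the same constructors to $X$ and a family. The two families agree at each $a$, by the induction hypothesis for $F(a)$, $G_a$ and $H_a$.

The term equations are the monoid laws of concatenation, together with $f@[\,]=f$ and $f@(s\cdot r)=(f@s)@r$. ∎

**Reflection and Reification.** By recursion on the level and then on the code $K$, we define a name of types $\lfloor K\rfloor$, a reflection $\uparrow_K$ into $|K|$, and a reification $\downarrow_K$ from $|K|$.

For a tree code, reflection takes names of neutrals, and reification returns names of normal terms. For a prime code $X$, reflection takes names of prime neutrals with first annotation $\lfloor X\rfloor$, and reification returns names of prime terms. Put
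$$x^X=\uparrow_X(\mathsf{fst}_{\lfloor X\rfloor,\,y.1}\,x).$$
The clauses are as follows, where all hidden annotations are $(\lfloor X\rfloor,\ x.\lfloor F(x^X)\rfloor)$.

| $K$ | $\lfloor K\rfloor$ | $\uparrow_K\nu$ | $\downarrow_K$ |
|---|---|---|---|
| $\mathsf{nil}$ | $1$ | $[\,]$ | $[\,]\mapsto\star$ |
| $\mathsf{cons}(X,F)$ | $\Sigma x:\lfloor X\rfloor.\lfloor F(x^X)\rfloor$ | $a::\uparrow_{F(a)}(\mathsf{snd}\,\nu)$, where $a=\uparrow_X(\mathsf{fst}\,\nu)$ | $a::s\mapsto\langle\downarrow_Xa,\downarrow_{F(a)}s\rangle$ |
| $\mathsf{Fun}(X,F)$ | $\Pi x:\lfloor X\rfloor.\lfloor F(x^X)\rfloor$ | $a\mapsto\uparrow_{F(a)}(\nu\,(\downarrow_Xa))$ | $\varphi\mapsto\lambda x.\downarrow_{F(x^X)}\varphi(x^X)$ |
| $\mathsf{Univ}_j$ | $\mathsf U_j$ | $\mathsf{one}(\mathsf{Neu}_j(\nu))$ | $T\mapsto\ulcorner\lfloor T\rfloor\urcorner_j$ |
| $\mathsf{Nat}$ | $\mathbb N$ | $\mathsf{ne}\,\nu$ | $0\mapsto0$, $\ \mathsf{succ}\,a\mapsto\mathsf{succ}\downarrow a$, $\ \mathsf{ne}\,\nu\mapsto\nu$ |
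| $\mathsf{Neu}_j(\nu')$ | $\mathsf{El}_j\,\nu'$ | $\mathsf{ne}\,\nu$ | $\mathsf{ne}\,\nu\mapsto\nu$ |
| $\mathsf{Eq}(T,s,s')$ | $\mathsf{Id}_{\lfloor T\rfloor}(\downarrow s,\downarrow s')$ | $\mathsf{ne}\,\nu$ | $\mathsf{refl}\mapsto\mathsf{refl}_{\lfloor T\rfloor}\downarrow s$, $\ \mathsf{ne}\,\nu\mapsto\nu$ |

Note that $\uparrow_{\mathsf{one}(X)}x=[x^X]$, and that $\lfloor T\rfloor(m)$ has level at most $i$ when $T\in\mathrm{Tel}_i$.

**Evaluation.** An environment $\rho$ assigns to each variable a value of its type. We interpret a type $A$ of level $i$ by a code $[\![A]\!]\rho\in\mathrm{Tel}_i$, and a term of type $A$ by a value of that code.

Lemma 4 interprets $1$, $\Sigma$, $\Pi$ and their term formers. The types $\mathbb N$, $\mathsf U_i$ and $\mathsf{Id}$ are interpreted by $\mathsf{one}$ of the corresponding prime codes, and their constructors by singleton lists. In particular, $[\![\ulcorner A\urcorner_i]\!]\rho$ is the list with sole entry $[\![A]\!]\rho$, and $\mathsf{El}_i$ extracts this entry.

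The eliminators follow their computation rules on $0$, $\mathsf{succ}$ and $\mathsf{refl}$. This is well typed for $\mathsf J$, because $\mathsf{refl}\in|\mathsf{Eq}(T,s,s')|$ implies $s=s'$. On $\mathsf{ne}\,\nu$, with semantic motive $C$ and semantic branches $z,h,d$, they return respectively
$$\uparrow_{C(\mathsf{ne}\,\nu)}\mathsf{rec}\big(x.\lfloor C(x^{\mathsf{Nat}})\rfloor;\ \downarrow z;\ x\,y.\downarrow h(x^{\mathsf{Nat}},\uparrow_{C(x^{\mathsf{Nat}})}y);\ \nu\big),$$
$$\uparrow_{C(s',\mathsf{ne}\,\nu)}\mathsf J\big(\lfloor T\rfloor;\ \downarrow s;\ y\,q.\lfloor C(\uparrow_Ty,\ q^{\mathsf{Eq}(T,s,\uparrow_Ty)})\rfloor;\ \downarrow d;\ \downarrow s';\ \nu\big).$$

Every former is interpreted pointwise in the environment, so evaluation commutes with substitution. By Lemma 4, all equations of $\mathtt{ML}^{\mathsf C}$ hold. Thus *convertible expressions have equal interpretations*.

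The *generic environment* $\rho_\Gamma$ assigns, from left to right, the value $\uparrow_{[\![A]\!]\rho_\Gamma}x$ to each declaration $x:A$ of $\Gamma$.

**Lemma 5 (Normal Forms Are Fixed).** Evaluate well-typed expressions of the grammar in $\rho_\Gamma$. The following hold, with equations between names understood at every $m$ large for $\Gamma$.

1. We have $\lfloor[\![N]\!]\rfloor=N$. Also $[\![P]\!]=\mathsf{one}(X)$ for some $X$ with $\lfloor X\rfloor=P$.
2. We have $\downarrow[\![v]\!]=v$. The type of $w$ evaluates to some $\mathsf{one}(X)$, and $[\![w]\!]=[a]$ with $\downarrow_Xa=w$.
3. We have $[\![c]\!]=\uparrow\nu$ for a name $\nu=c$. The type of $p$ evaluates to some $\mathsf{one}(X)$, and $[\![p]\!]=[\uparrow_X\nu]$ for a name $\nu=p$.

*Proof.* We use simultaneous induction on the size of the expression, annotations included, for all $\Gamma$. Any two types of an annotated term are convertible, so the code at which it is reified or reflected is unambiguous.

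Consider an annotation $(P,x.N)$. By induction, $[\![P]\!]=\mathsf{one}(X)$. Put $F(a)=[\![N]\!](\rho_\Gamma,[a])$. Then
$$[\![\Sigma x:P.\,N]\!]=\mathsf{cons}(X,F),\qquad[\![\Pi x:P.\,N]\!]=\mathsf{one}(\mathsf{Fun}(X,F)).$$
Given a large $m$, rename $x$ to $x_m$. The environment $(\rho_\Gamma,[x_m^X])$ is generic for $\Gamma,x_m:P$, and $m+1$ is large for this context. By induction, the annotation used in the table is exactly $(P,x.N)$ at $m$.

This proves the cases $\Sigma$ and $\Pi$. The cases of pairs, abstractions, projections and applications now follow from the rows $\mathsf{cons}$ and $\mathsf{Fun}$. For example, if $[\![p]\!]=[\uparrow_{\mathsf{Fun}(X,F)}\nu]$ and $[\![w]\!]=[a]$, then
$$[\![p\,w]\!]=\uparrow_{F(a)}(\nu\,(\downarrow_Xa)),$$
and the name on the right is $p\,w$ at large $m$.

In $\mathsf{El}_i\,p$, the term $p$ has type $\mathsf U_i$. So item 3 gives $[\![\mathsf{El}_i\,p]\!]=\mathsf{one}(\mathsf{Neu}_i(\nu))$ with $\nu=p$. A basic prime neutral therefore has prime code $\mathsf{Nat}$, $\mathsf{Neu}$ or $\mathsf{Eq}$, where $\downarrow\uparrow\nu=\nu$.

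In a neutral $\mathsf{rec}$ or $\mathsf J$, the last argument evaluates to $[\mathsf{ne}\,\nu]$. The displayed clauses reify the other arguments in the generic environments of their contexts, so the induction hypotheses apply. The remaining formers are immediate. ∎

**The Logical Relation.** Over $\Gamma$, write $t\approx\nu$ if $t\equiv\nu(m)$ for all $m$ large for $\Gamma$, and similarly for types.

We define relations $A\sim K$ and $t\sim a$ over $\Gamma$, by recursion on the level and then on $K$. The second relation presupposes $\Gamma\vdash t:A$, $A\sim K$ and $a\in|K|$. A well-formed annotation $(A,x.B)$ *represents* $(K,F)$ if $A\sim K$ and, over every extension of $\Gamma$, $u\sim a$ implies $B[u]\sim F(a)$.

- $A\sim\mathsf{nil}$ means $A\equiv1$. Every term of type $A$ is related to $[\,]$.
- $A\sim\mathsf{cons}(X,F)$ means $A\equiv\Sigma x:A_1.\,B$ for an annotation representing $(X,F)$. We put $t\sim a::s$ if, for such an annotation, $\mathsf{fst}\,t\sim a$ and $\mathsf{snd}\,t\sim s$.
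- $A\sim\mathsf{Fun}(X,F)$ means $A\equiv\Pi x:A_1.\,B$ for an annotation representing $(X,F)$. We put $t\sim\varphi$ if, for such an annotation, $u\sim a$ implies $t\,u\sim\varphi(a)$ over every extension of $\Gamma$.
- $A\sim\mathsf{Univ}_j$ means $A\equiv\mathsf U_j$. We put $t\sim T$ if $\mathsf{El}_j\,t\sim T$.
- $A\sim\mathsf{Nat}$ means $A\equiv\mathbb N$. We put $t\sim0$ if $t\equiv0$, and $t\sim\mathsf{succ}\,a$ if $t\equiv\mathsf{succ}\,u$ for some $u\sim a$.
- $A\sim\mathsf{Neu}_j(\nu)$ means $A\equiv\mathsf{El}_j\,u$ for some $u\approx\nu$.
- $A\sim\mathsf{Eq}(T,s,s')$ means $A\equiv\mathsf{Id}_{A_1}(u,u')$ with $A_1\sim T$, $u\sim s$ and $u'\sim s'$. We put $t\sim\mathsf{refl}$ if, for such witnesses, $u\equiv u'$ and $t\equiv\mathsf{refl}_{A_1}u$.

In the last three cases, $t\sim\mathsf{ne}\,\nu$ means $t\approx\nu$. By induction, the relations are closed under conversion and context extension. By C2, we have
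$$A\sim X\text{ implies }A\sim\mathsf{one}(X),\qquad t\sim a\text{ implies }t\sim[a].\tag{3}$$

**Lemma 6 (Reification).** Suppose $A\sim K$, and let $t:A$.

1. We have $A\approx\lfloor K\rfloor$.
2. If $t\sim a$, then $t\approx\downarrow_Ka$.
3. If $t\approx\nu$ and $\nu$ is in the domain of $\uparrow_K$, then $t\sim\uparrow_K\nu$.

Moreover, the witnesses in the clauses for $\mathsf{cons}$, $\mathsf{Fun}$ and $\mathsf{Eq}$ are unique up to conversion, and the converses of (3) hold.

*Proof.* We prove items 1–3 by induction on the level and on $K$.

Suppose $(A_1,x.B)$ represents $(X,F)$, and let $m$ be large for $\Gamma$. Over $\Gamma,x_m:A_1$, the law C2 and item 1 for $X$ give $x_m\approx\mathsf{fst}_{\lfloor X\rfloor,y.1}\,x_m$. Item 3 gives $x_m\sim x_m^X$. Hence $B[x_m]\sim F(x_m^X)$, and
$$A_1\equiv\lfloor X\rfloor(m),\qquad B[x_m]\equiv\lfloor F(x_m^X)\rfloor(m+1).\tag{4}$$
So the witness is componentwise convertible to the annotation used in the table. This proves item 1 for $\mathsf{cons}$ and $\mathsf{Fun}$.

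For $\mathsf{cons}$, item 2 follows from $t\equiv\langle\mathsf{fst}\,t,\mathsf{snd}\,t\rangle$. For item 3, we first obtain $\mathsf{fst}\,t\sim a$, where $a=\uparrow_X(\mathsf{fst}\,\nu)$. Then $B[\mathsf{fst}\,t]\sim F(a)$, and we apply item 3 to $\mathsf{snd}\,t\approx\mathsf{snd}\,\nu$.

For $\mathsf{Fun}$, item 2 follows from $t\equiv\lambda x_m.\,t\,x_m$ and $t\,x_m\sim\varphi(x_m^X)$. For item 3, let $u\sim a$ over an extension. Then $u\approx\downarrow_Xa$, so $t\,u\approx\nu\,(\downarrow_Xa)$, and item 3 for $F(a)$ applies.

For $\mathsf{Univ}_j$, item 2 follows from item 1 at level $j$, which gives $t\equiv\ulcorner\mathsf{El}_j\,t\urcorner_j\equiv\ulcorner\lfloor T\rfloor(m)\urcorner_j$. Item 3 follows from $\mathsf{El}_j\,t\sim\mathsf{Neu}_j(\nu)$ and (3). The other cases follow directly from the definitions, using the induction hypothesis for $T$ in $\mathsf{Eq}$ and an induction on values in $\mathsf{Nat}$.

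Uniqueness of witnesses follows from (4), and for $\mathsf{Eq}$ from items 1 and 2. For $\mathsf{one}(X)$, equation (4) gives $B\equiv1$, so C2 yields the converses of (3). ∎

The next lemma recovers the usual clauses of a logical relation for arbitrary $\Sigma$- and $\Pi$-types, although these formers are not injective.

**Lemma 7 (Pairs and Functions).** Suppose that $(A,z.C)$ represents $(T,G)$ over $\Gamma$, where $T$ is a tree code.

1. We have $\Sigma z:A.\,C\sim\mathsf{Sig}(T,G)$. For $u:A$, $t:C[u]$, $s\in|T|$ and $r\in|G(s)|$, we have $\langle u,t\rangle\sim s\cdot r$ if and only if $u\sim s$ and $t\sim r$.
2. We have $\Pi z:A.\,C\sim\mathsf{Pi}(T,G)$. A term $t$ of this type is related to a value $f$ if and only if, over every extension of $\Gamma$, $u\sim s$ implies $t\,u\sim f@s$.

*Proof.* We use induction on $T$, for all contexts.

If $T=\mathsf{nil}$, then $A\equiv1$. By C1 and C4, both types are convertible to $C[\star]$, which is related to $G([\,])$. The statements about terms follow from $\langle\star,t\rangle\equiv t$, from $t\,\star\equiv t$, and from closure under context extension.

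Let $T=\mathsf{cons}(X,F)$, with $A\equiv\Sigma x:A_1.\,B$ as in the definition. Suppose $u_1\sim a$ over an extension of $\Gamma$. Since $u_2\sim s$ implies $\langle u_1,u_2\rangle\sim a::s$, the annotation $(B[u_1],\,y.C[\langle u_1,y\rangle])$ represents $(F(a),G_a)$. By the induction hypothesis,
$$(A_1,\ x.\,\Sigma y:B.\,C[\langle x,y\rangle])\ \text{ represents }\ (X,\ a\mapsto\mathsf{Sig}(F(a),G_a)),$$
and likewise with $\Pi$ and $\mathsf{Pi}$. The statements about types follow from C3, C5 and (3). By Lemma 6, we may use these particular witnesses to test whether terms are related.

For pairs, write $u\equiv\langle u_1,u_2\rangle$. By C3, $\langle u,t\rangle\equiv\langle u_1,\langle u_2,t\rangle\rangle$. This term is related to $a::(s\cdot r)$ exactly when $u_1\sim a$ and $\langle u_2,t\rangle\sim s\cdot r$. By induction, this means $u_1\sim a$, $u_2\sim s$ and $t\sim r$. Equivalently, $u\sim a::s$ and $t\sim r$.

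For functions, write $f=[\varphi]$. We have $t\sim f$ exactly when $u_1\sim a$ implies $t\,u_1\sim\varphi(a)$ over all extensions. By induction and closure under extension, this means that $u_1\sim a$ and $u_2\sim s$ imply $t\,u_1\,u_2\sim\varphi(a)@s$ over all extensions. Now $t\,u_1\,u_2\equiv t\,\langle u_1,u_2\rangle$ by C5, and $\varphi(a)@s=f@(a::s)$. Every term of type $A$ is convertible to a pair, which gives the claim. ∎

**Lemma 8 (Fundamental Lemma).** Let $\sigma$ be a substitution for $\Gamma$ whose components are related to those of an environment $\rho$. If $A$ is a type over $\Gamma$, then $A[\sigma]\sim[\![A]\!]\rho$. If $\Gamma\vdash t:A$, then $t[\sigma]\sim[\![t]\!]\rho$ at the code $[\![A]\!]\rho$.

*Proof.* We use induction on typing derivations, passing between $X$ and $\mathsf{one}(X)$ by (3) and its converses.

- **Variables and $1$.** These are immediate.
- **Conversion.** Convertible types have the same interpretation, and the relation is closed under conversion.
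- **$\Sigma$ and $\Pi$.** The induction hypotheses for the annotation show that its instance under $\sigma$ represents its interpretation. Lemma 7 then gives formation, introduction and elimination, using $\eta$ for projections and $\beta$ for abstraction.
- **Universes.** These follow from the clause for $\mathsf{Univ}_i$ and from $\mathsf{El}_i\ulcorner A\urcorner_i\equiv A$.
- **Formation and constructors of $\mathbb N$ and $\mathsf{Id}$.** These are the defining clauses.
- **$\mathsf{rec}$.** We use a side induction on the value of the eliminated term. For $0$ and $\mathsf{succ}$, we apply the computation rules and the hypotheses for the branches. For $\mathsf{ne}\,\nu$, we extend $\sigma$ by fresh variables, which are related to their reflections by Lemma 6. The hypotheses and items 1 and 2 of that lemma show that the motive and branches are convertible to their reifications. So the instance of the recursor is $\approx$ the name in its evaluation clause, and item 3 concludes.
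- **$\mathsf J$.** If the eliminated term is related to $\mathsf{refl}$, uniqueness of witnesses shows that its endpoints are convertible and that it is convertible to reflexivity. The eliminator is then convertible to its branch. The case $\mathsf{ne}\,\nu$ is as for $\mathsf{rec}$. ∎

*Proof of Theorem 3.* By induction on $\Gamma$, Lemmas 6 and 8 show that the identity substitution is related to $\rho_\Gamma$. Fix $m$ large for $\Gamma$, and put
$$\mathrm{nf}(A)=\lfloor[\![A]\!]\rho_\Gamma\rfloor(m),\qquad\mathrm{nf}(t)=(\downarrow[\![t]\!]\rho_\Gamma)(m).$$
These expressions are normal by construction. Lemmas 8 and 6 give $A\equiv\mathrm{nf}(A)$ and $t\equiv\mathrm{nf}(t)$. Convertible expressions have the same image under $\mathrm{nf}$, and $\mathrm{nf}$ fixes normal expressions by Lemma 5. This proves item 1.

For item 2, the normal form of a well-formed expression is computable: enumerate derivations until one equates it with a normal expression. Conversion is decided by comparing normal forms. Type checking then proceeds by structural recursion, as in Corollary 1.

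For item 3, every neutral has a free variable. So the normal form of a closed $t:\mathbb N$ is $\langle\mathsf{succ}^k0,\star\rangle$ for some $k$, which is convertible to $\mathsf{succ}^k0$ by C2. Distinct numerals have distinct normal forms. ∎

## 6 Distributivity inside Universes

The tree model does not satisfy D2. In a model with arbitrary families, D2 must hold for every way of splitting each fiber into a pair type, even if the splitting varies with the argument. We achieve this by making abstraction a monoid homomorphism.

**Theorem 4 (Consistency).** The theory $\mathtt{ML}^{\mathsf D}$ has a set-theoretic model that validates equality reflection. Its $\Sigma$- and $\Pi$-types are in bijection with the full disjoint unions and products. In particular, $\mathsf{Id}_{\mathbb N}(0,\mathsf{succ}\,0)$ has no closed inhabitant.

*Proof.* Let $\mathbb M$ be the least class containing every function whose domain is a set of elements of $\mathbb M$ and whose values are nonempty finite words. The letters of these words are arbitrary sets. We regard such a function as defined on all of $\mathbb M$, with the empty word as its value outside its domain.

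Pointwise concatenation $(m\cdot m')(w)=m(w)\,m'(w)$ makes $\mathbb M$ a left-cancellative monoid. Its unit $\mathbf e$ is the empty function. Define
$$(m@x)(w)=m(x\cdot w).$$
This is an element of $\mathbb M$, since $w\mapsto x\cdot w$ is injective. It satisfies $(m\cdot m')@x=(m@x)\cdot(m'@x)$.

Call a set $X\subseteq\mathbb M$ a *prefix code* if $x\cdot w=x'\cdot w'$ with $x,x'\in X$ implies $x=x'$. For such a set and a function $f:X\to\mathbb M$, define $\Lambda_Xf\in\mathbb M$ by
$$(\Lambda_Xf)(x\cdot w)=f(x)(w)\qquad(x\in X),$$
with the empty word elsewhere. This is well defined by the prefix property and cancellation, and $(\Lambda_Xf)@x=f(x)$.

Types are interpreted as prefix codes, with
$$1=\{\mathbf e\},\qquad\Sigma(X,Y)=\{x\cdot y\mid x\in X,\ y\in Y_x\},\qquad\Pi(X,Y)=\Big\{\Lambda_Xf\ \Big|\ f\in\prod_{x\in X}Y_x\Big\}.$$
These are prefix codes. For $\Sigma$, apply the prefix property of $X$, cancel, and apply that of $Y_x$. For $\Pi$, suppose $\Lambda_Xf\cdot w=\Lambda_Xf'\cdot w'$. Applying $@x$ gives $f(x)\cdot(w@x)=f'(x)\cdot(w'@x)$, so $f(x)=f'(x)$ for every $x\in X$. The same arguments show that pairing by $\cdot$ and abstraction by $\Lambda$ are the required bijections.

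The laws C1–C3 are the monoid laws. Evaluating both sides at each element of $\mathbb M$ gives
$$\Lambda_{\{\mathbf e\}}f=f(\mathbf e),\qquad\Lambda_{\Sigma(X,Y)}f=\Lambda_X\big(x\mapsto\Lambda_{Y_x}(y\mapsto f(x\cdot y))\big),$$
$$\Lambda_X(x\mapsto\mathbf e)=\mathbf e,\qquad\Lambda_X\big(x\mapsto f(x)\cdot g(x)\big)=\Lambda_Xf\cdot\Lambda_Xg.$$
These equations say that the canonical bijections of C4, C5, D1 and D2 fix every element. Hence their domains and codomains are equal.

Finally, every set $S$ is in bijection with a prefix code $\widehat S$. Represent $s\in S$ by the function that sends $\mathbf e$ to the one-letter word $s$. Then $s$ is the first letter at $\mathbf e$ of every right multiple of its representative, which gives the prefix property.

Interpret $\mathbb N$ as $\widehat\omega$, and an identity type as $\{\mathbf e\}$ or $\varnothing$ according to whether its endpoints are equal. Interpret $\mathsf U_i$ as $\widehat{S_i}$, where $S_i$ is the set of prefix codes in $V_{\kappa_i}$. By inaccessibility, $S_i$ is closed under the type formers and contains $\widehat{S_j}$ for $j<i$. The eliminators are those of set theory, transported along these bijections. Interpreting contexts as sets and all formers pointwise gives the model. ∎

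## 7 Conclusion

**Summary.** Currying and the monoid laws of dependent pairs can be made definitional in Martin-Löf type theory with universes and large elimination. Normalization, canonicity and decidable checking of annotated terms all survive. In a logical framework, these laws and distributivity are conservative over regular theories. They make the computational sort-erasure translation of [TR25] a theory morphism that changes a single constant.

**Open Problems.** For distributivity inside universes, we have proved consistency only. Whether conversion in $\mathtt{ML}^{\mathsf D}$ is decidable remains open. Our results also concern typed conversion and give no complexity bounds. It remains to determine which annotations can be inferred, and how much of the conversion check can be delegated to an untyped rewriting engine.

## References

- [ACD07] A. Abel, T. Coquand, P. Dybjer. Normalization by evaluation for Martin-Löf type theory with typed equality judgements. LICS 2007.
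- [ADE23] A. Abel, N. A. Danielsson, O. Eriksson. A graded modal dependent type theory with a universe and erasure, formalized. ICFP 2023.
- [Alm26] D. Almeida. A categorical model structure for generalized algebraic theories. arXiv:2608.27667.
- [AMB13] G. Allais, C. McBride, P. Boutillier. New equations for neutral terms. DTP 2013.
- [AN18] S. Awodey, C. Newstead. Polynomial pseudomonads and dependent type theory. Preprint, 2018.
- [AS24] C. B. Aberlé, D. I. Spivak. Polynomial universes in homotopy type theory. Preprint, 2024.
- [BD95] I. Beylin, P. Dybjer. Extracting a proof of coherence for monoidal categories from a proof of normalization for monoids. TYPES 1995.
- [BDL92] K. Bruce, R. Di Cosmo, G. Longo. Provable isomorphisms of types. *Mathematical Structures in Computer Science* 2, 1992.
- [Boc20] R. Bocquet. Coherence of strict equalities in dependent type theories. arXiv:2010.14166.
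- [BS91] U. Berger, H. Schwichtenberg. An inverse of the evaluation functional for typed λ-calculus. LICS 1991.
- [CD07] D. Cousineau, G. Dowek. Embedding pure type systems in the lambda-Pi-calculus modulo. TLCA 2007.
- [Coq19] T. Coquand. Canonicity and normalization for dependent type theory. *Theoretical Computer Science* 777, 2019.
- [dB91] N. G. de Bruijn. Telescopic mappings in typed lambda calculus. *Information and Computation* 91, 1991.
- [DD19] A. Díaz-Caro, G. Dowek. Proof normalisation in a logic identifying isomorphic propositions. FSCD 2019.
- [DS99] P. Dybjer, A. Setzer. A finite axiomatization of inductive-recursive definitions. TLCA 1999.
- [Hof95] M. Hofmann. Conservativity of equality reflection over intensional type theory. TYPES 1995.
- [Hof97] M. Hofmann. Syntax and semantics of dependent types. In *Semantics and Logics of Computation*, Cambridge University Press, 1997.
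- [LLM24] T. Laurent, M. Lennon-Bertrand, K. Maillard. Definitional functoriality for dependent (sub)types. ESOP 2024; arXiv:2310.14929.
- [Mac71] S. Mac Lane. *Categories for the Working Mathematician*. Springer, 1971.
- [Pol02] R. Pollack. Dependently typed records in type theory. *Formal Aspects of Computing* 13, 2002.
- [SDM20] C. F. Sottile, A. Díaz-Caro, P. E. Martínez López. Polymorphic System I. IFL 2020.
- [Str91] T. Streicher. *Semantics of Type Theory*. Birkhäuser, 1991.
- [TR25] T. Traversié, F. Rabe. Formalizing representation theorems for a logical framework with rewriting. arXiv preprint, April 2025.
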